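# Optimal Gathering Inside Local Convex Hulls Takes $\Theta(\Delta^{3/2})$ Rounds in the Plane and $\Theta(\Delta^2)$ in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gathering of a connected swarm of synchronous robots with limited visibility, where every move must end in the convex hull of the robots that the mover sees. Castenow, Harbig, Jung, Kling, Knollmann and Meyer auf der Heide showed that deterministic, disoriented robots need $\Theta(\Delta^2)$ rounds under this rule, where $\Delta$ is the initial diameter. Their lower bound uses a symmetry that such robots cannot break. We ask what the rule costs by itself, when the robots may have any information at all.

The worst-case optimum is $\Theta(\Delta)$ on the line, $\Theta(\Delta^{3/2})$ in the plane, and $\Theta(\Delta^2)$ in every fixed dimension $d\ge3$. Thus, in space, a central planner that obeys the rule cannot improve on the worst case of the oblivious Go-To-The-Center protocol by more than a constant factor. In the plane it can, and no planner is needed. We give a connectivity preserving protocol with expected runtime $O(\Delta^{3/2})$ for anonymous, disoriented robots that have memory, private randomness and local messages of unrestricted size. The robots know neither $\Delta$ nor their number, and the bound does not depend on their number.

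## 1 Introduction

Picture a long line of robots wound into a spiral, so loosely that no robot sees the next turn. The robots are to meet at one point. If they knew the center, they could walk there at unit speed in $\Delta$ rounds, where $\Delta$ is the diameter of the swarm. Suppose, however, that a robot may only move within its *local convex hull*, the convex hull of the robots it currently sees. Then the center is known but not directly reachable. The swarm can be reeled in along the spiral, or it can creep sideways by using the slight curvature of the turns.

We call this restriction the *hull rule*. It says that each new position is a weighted average of visible positions. The classical Go-To-The-Center protocol (GtC) [1] obeys it, as do all $\lambda$-contracting protocols of Castenow et al. [5]. Those authors prove that the rule forces $\Omega(\Delta^2)$ rounds on deterministic, disoriented robots.

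Their hard instance is a regular polygon, which stays regular because all robots act alike. A planner would cut the polygon at one edge and reel it in within $O(\Delta)$ rounds. This raises the question of our paper: *how long does gathering take if the hull rule is the only restriction?*

**Robot Model.** The robots are points in $\mathbb R^d$ with viewing range $1$. They act in fully synchronous rounds, always reach their targets, and may share a position. The initial visibility graph is connected. Our lower bounds assume only the hull rule in addition.

Our protocol is for *communicating robots*. These start simultaneously, have unbounded memory, and can draw private uniform numbers from $[0,1]$. In each round, a robot may send a message of any size to the robots it sees, including those at its own position. A receiver sees where the sender is. The robots are anonymous and know neither their number $n$ nor $\Delta$. They are also disoriented: their coordinate systems may be rotated and reflected arbitrarily in every round.

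**Results in a Nutshell.** In the worst case, the hull rule costs $\Theta(\Delta^{3/2})$ rounds in the plane and $\Theta(\Delta^2)$ rounds in every fixed higher dimension. Communicating robots attain the planar bound in expectation. Collision-free near-gathering has the same optimal runtimes under central planning, provided the viewing range exceeds the connectivity range by a constant.

### 1.1 Related Work

**Oblivious Robots.** GtC is due to Ando et al. [1]. Its runtime was bounded by $O(n+\Delta^2)$ in the plane [8] and in three dimensions [4]. The closest work to ours is [5], which improves this to $O(\Delta^2)$ for a whole class of protocols and proves the lower bound described above. We use its upper bound for fixed $d\ge3$. That paper also conjectures a quadratic lower bound for oblivious robots that may leave their hulls. We do not address this conjecture.

**Stronger Robots.** With constant-size communication, $O(n)$ rounds suffice on the grid [7] and for closed chains [6]. These bounds need not be subquadratic in $\Delta$, since even a shortest path of the visibility graph can contain $\Omega(\Delta^2)$ robots. Poudel and Sharma [15] obtain $O(\Delta)$ rounds with agreement on one axis and an enlarged viewing range, but without the hull rule. Hegarty, Martinsson and Zhelezov [12] use randomness and local communication to gather a uniformly random swarm of suitable density in a disk in time linear in the radius. We know of no earlier $o(\Delta^2)$ bound under the hull rule that covers all connected planar swarms, even with central planning.

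**Averaging and Curvature.** Kurz [14] minimizes the convergence time of the Hegselmann–Krause dynamics by adding strategic agents. In our problem the averaging weights themselves are free. Links between local averaging or two-sided moves and motion by curvature appear in [13, 16]. Two classical properties of curve shortening guide our analysis: enclosed area is lost at a constant rate [11], and disjoint curves stay disjoint. We prove the discrete statements that we need.

We also borrow several standard tools: a lazy version of Go-To-The-Middle [10], Mamikon's tangent sweep [2], ball growing [3], and the local deletion of edges on short cycles and connection of dominating sets as in [9].

### 1.2 Our Contribution & Outline

**Lower Bounds.** Consider a spiral of diameter $\Delta$ whose turns are $s$ apart. Reeling it in takes about $\Delta^2/s$ rounds. Creeping across one gap takes about $s\Delta$ rounds. We prove that no execution does substantially better than both, and $s=\sqrt\Delta$ gives $\Omega(\Delta^{3/2})$. For a helix, creeping is directed towards the axis and not towards the next turn. A constant gap then survives for $\Omega(\Delta^2)$ rounds.

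**A Matching Protocol.** Our main contribution is that no planar swarm is asymptotically harder than the spiral. We pull many short pieces of the swarm taut at once. With constant probability, a piece either becomes much shorter or sweeps a large area. Since the available area is $O(\Delta^2)$, many pieces of the second kind run into other pieces. These encounters create short cycles, which can be cut safely and reeled in.

**Outline.** Section 2 fixes the notation. Section 3 states the optimal runtimes and explains the lower bounds. Section 4 presents the protocol, and Section 5 concludes. The proofs for Sections 3 and 4 are in Appendices A and B.

## 2 Notation

Robot $i$ is at $p_i(t)\in\mathbb R^d$ after $t$ rounds. Two robots *see* each other if their distance is at most $1$, and this relation defines the *visibility graph*. A configuration is *connected* if this graph is. The set $N_i(t)$ consists of the robots that $i$ sees, including $i$. We assume $\Delta\ge1$, and logarithms are binary.

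**Hull Executions.** A *hull execution* is a sequence of configurations with
$$p_i(t+1)\in\operatorname{conv}\{p_j(t):j\in N_i(t)\}\qquad\text{for all } i,t.$$
It need not stay connected. It never leaves the convex hull of its initial configuration.

**Problem Statement.** An execution *gathers* when all positions coincide. For a finite connected configuration $P$, let $\mathrm{OPT}(P)$ be the least number of rounds in which a hull execution gathers $P$. We want to determine
$$G_d(\Delta)=\sup\{\mathrm{OPT}(P): P\subset\mathbb R^d\text{ is connected and has diameter at most }\Delta\}.$$

## 3 The Optimal Runtime of Hull Executions

**Theorem 1.** *We have $G_1(\Delta)=\Theta(\Delta)$ and $G_2(\Delta)=\Theta(\Delta^{3/2})$. For every fixed $d\ge3$, we have $G_d(\Delta)=\Theta(\Delta^2)$.*

The case $d=1$ is elementary, and the upper bound for $d\ge3$ comes from [5]. The planar upper bound is the subject of Section 4. Here we treat the lower bounds.

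### 3.1 The Spiral and the Helix

**Theorem 2.** *For every integer $k\ge8$, there are connected configurations*

1. *in $\mathbb R^2$, of diameter at most $4k^2$, in which two particular robots do not see each other at any time $t\le k^3/6$ of any hull execution;*
2. *in $\mathbb R^3$, of diameter at most $5k$, in which the same holds for $t\le k^2/6$.*

*Both can be chosen to be connected at any prescribed positive range.*

**High-Level Description.** We let each robot carry its polar angle as a real number, so that different turns have different angles. On the spiral, the radius is an affine function of this angle. On the helix, the height is. Averaging preserves such a relation up to a second-order error.

**Lemma 3.** *Let $f$ be twice continuously differentiable near a closed unit ball, with Hessian of operator norm at most $M$ on the ball. If $x=\sum_jw_jp_j$ is a convex combination of points of the ball, then $|f(x)-\sum_jw_jf(p_j)|\le M/2$.*

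While the accumulated error is small, different turns do not see each other. The radius has a Hessian of order $1/\Delta$, the angle has one of order $1/\Delta^2$, and the height has Hessian zero. This accounts for the two exponents.

### 3.2 Two Consequences

Lemma 3 also shows that a fast protocol has to give up edges of the visibility graph, which GtC never does.

**Proposition 4.** *In the plane, hull executions that preserve all initial visibility edges need $\Omega(\Delta^2)$ rounds to gather in the worst case.*

Next we consider near-gathering. As in [5], an execution is *collision-free* if no two robots share a position after any round.

**Corollary 5.** *Fix $d$ and $\tau>0$. Let the viewing range be $1+\tau$, and let the initial positions be distinct and connected at range $1$. The worst-case number of rounds that an optimal, centrally planned, collision-free hull execution needs to reach diameter at most $1/2$ is $\Theta(G_d(\Delta))$.*

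## 4 A Subquadratic Protocol in the Plane

**Theorem 6.** *There is a protocol for communicating robots that gathers every connected planar configuration of diameter at most $\Delta$ in $O(\Delta^{3/2})$ expected rounds. With probability one, it obeys the hull rule, keeps the swarm connected, and ends with all robots terminating in the same round.*

### 4.1 The Protocol

Each robot first draws a random name. The names are distinct with probability one. We use them to break ties and to order edges and paths lexicographically.

Initially every robot is a *node*. A node *merges* into a visible node by moving onto it. It then ceases to be a node and, together with its own followers, copies all moves of its host. The host announces its moves as weighted averages of named neighbors, so no common coordinates are needed. The swarm is gathered when one node remains.

The protocol works with a guess $D$ for $\Delta$, which is a power of two. Put
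$$L=40D,\qquad g=10^7D\log D,\qquad \varepsilon=10^{-4}.$$
The first guess is a constant $D_0\ge4096$ such that $g\le D^{3/2}$ and $64D^2e^{-\pi D/16}\le1/16$ for all $D\ge D_0$. We make no attempt to optimize constants. Every step below is padded to a length that depends only on its parameters, so the robots stay synchronized.

**Tightening a Chain.** A *chain* is a sequence of nodes $x_0,\dots,x_m$ in which consecutive nodes see each other. We use the same symbols for nodes and their positions, and we renumber after merges. One node is the *anchor*, initially $x_0$. The nodes strictly between the anchor and the last node are *free*. A free node $x_i$ is *loose* if $|x_{i-1}-x_{i+1}|\le1$.

> **Algorithm 1: Tighten$(T)$.** Perform $T$ iterations of the following steps.
>
> 1. *Merge.* Every loose node whose predecessor is not loose merges into its predecessor.
> 2. *Pin.* The anchor tosses a coin that shows heads with probability $20D/T$. On heads, its second successor, if there is one, becomes the anchor.
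> 3. *Smooth.* Every free node $x_i$ moves to $(x_{i-1}+2x_i+x_{i+1})/4$.

The two ends never move. If any node is loose in Step 1, then at least one node merges.

**Reducing the Number of Nodes.** The next routine maintains a connected graph $H$ on the nodes, all of whose edges are visibility edges. To *prune* $H$ means that all leaves simultaneously merge into their neighbors. If $H$ is a single edge, only the end with the smaller name merges.

> **Algorithm 2: Reduce$(T)$.**
>
> 1. *Sparsify.* Obtain $H$ from the visibility graph of the nodes by deleting every edge that is the largest on some cycle of length at most $g$.
> 2. *Prune* $g$ times.
> 3. *Select.* A node is *inner* if all nodes within $4L$ hops in $H$ have degree two. Every node draws a fresh random number. An inner node becomes a *center* if its number is the largest within $4L$ hops. The path of nodes within $2L$ hops of a center is its *block*, and the first and last edges of the block are *gates*. The middle $L$ edges form the center's *chain*, oriented arbitrarily. A fair coin makes the chain *active* or *resting*.
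> 4. *Tighten.* Every active chain runs Tighten$(T)$, with one change. As soon as one of its nodes sees a node of a resting chain, that node *halts*: it is not free for the rest of the run. Afterwards, every active chain with a halted node picks one such node and joins it in $H$ to a visible node of a resting chain. The new edge is a *link*.
> 5. *Cut.* Delete every gate that is the largest gate on some cycle of $H$ of length at most $g$. Then prune $L$ times.

**The Main Routine.** Let $J=7000\log D$ and $\kappa=1-1/2000$. Let $Q=\lceil8C_1D^{3/2}\rceil$, where $C_1$ is an absolute constant fixed in Appendix B.5.

> **Algorithm 3: Gather.** For $D=D_0,2D_0,4D_0,\dots$, run the following *stage*.
>
> 1. *Thin.* Each node $v$ computes the area $a_v$ of the set of points within distance $1/4$ of $v$ whose nearest node is $v$. It marks itself with probability $\min\{1,Da_v\}$. Then every node that sees no marked node marks itself as well. Retain all marked nodes and, for any two of them within three hops, the first shortest path between them. Every other node merges into a marked neighbor.
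> 2. *Reduce.* For $j=J-1,\dots,0$, run Reduce$(T_j)$ with $T_j=\max\{g,\lceil\kappa^jD^{3/2}\rceil\}$.
> 3. *Finish.* Flood the adjacency lists of the nodes for $Q$ rounds. If there are at most $Q$ nodes, merge them level by level along a common breadth-first search tree and terminate.

### 4.2 Proof Summary and Intuition

A wrong guess or an unlucky coin costs only time.

**Lemma 7.** *For every guess $D$, all steps obey the hull rule and keep the visibility graph of the nodes connected. Thin takes $O(1)$ rounds, Reduce$(T)$ takes $O(T+g)$ rounds, and Finish takes $O(Q)$ rounds. In Finish, all nodes make the same decision.*

**Short or Large.** The *trace* of a run of Tighten is the set of positions that the nodes of the chain occupy initially or after some step. For the analysis, partition the plane into square *cells* of side $1/6$. A cell has diameter less than $1/4$, and a set of diameter at most $D$ meets at most $64D^2$ cells.

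Smoothing puts each free node at the midpoint of a segment in the old convex hull. This is the property behind the $\lambda$-centered points of [5]. We use it to remove area close to the nodes. Let $B$ be the closed unit disk.

**Lemma 8.** *Let $K\subset\mathbb R^2$ be compact and convex, let $X\subset K$ be finite and nonempty, and let $K'=\operatorname{conv}X$. Let $U$ be an arc of unit vectors of length $|U|$. Suppose that, for each $u\in U$, every maximizer of $\langle u,\cdot\rangle$ in $X$ is the midpoint of a segment of length $1/2$ in $K$. Then the part of $(K+B)\setminus(K'+B)$ within distance $2$ of $X$ has area at least $|U|/64$.*

If the chain leaves the anchor roughly towards its last node, pinning brings the anchor closer to that node. Otherwise, unless nodes are merging, Lemma 8 applies. The anchor cannot tell these cases apart, which is why it pins at random times.

**Lemma 9.** *Let $T\ge g$, and run Tighten$(T)$ on a chain with $L$ edges whose ends are at distance at most $D$. With probability at least $1/2$, at least $L/2$ nodes merge or the trace meets at least $T/10^6$ cells.*

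**Encounters.** Many large traces must overlap. But two chains may visit the same place at different times and never notice each other. The next lemma resolves this: if two traces come close, then one of the chains would have found the other one resting.

**Lemma 10.** *Consider separate runs of Tighten on two chains in the plane. Suppose that each trace has distance more than $1$ from all initial nodes of the other chain. Then the two traces have distance more than $1/4$.*

**From Links to Merges.** A single link may close a cycle that is too long to detect in time. Many links, however, force short cycles.

**Lemma 11.** *A graph with $\nu\le D^7$ vertices and girth greater than $g$ has at most $(1+\varepsilon/L)\nu$ edges.*

So the number of gates cut is almost as large as the number of links, and each cut gate leads to $L$ merges. This gives the central estimate.

**Lemma 12.** *There is an absolute constant $C$ with the following property. Let $D\ge\Delta$ and $g\le T\le D^2$. If Reduce$(T)$ starts with $\nu\le D^7$ nodes and ends with $\nu'$ nodes, then*
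$$\mathbb E[\nu']\le(1-10^{-3})\,\nu+CD^3/T.$$

**Time Bound.** Lemma 12 says that about $D^3/\nu$ rounds of tightening remove a constant fraction of $\nu$ nodes. Reeling in all of them takes about $\nu$ rounds. The two costs agree at $\nu=D^{3/2}$, and the earlier tightening costs form a geometric series, up to lower-order terms. Thin makes the number of calls independent of $n$.

**Lemma 13.** *If $D\ge\Delta$, then Thin leaves at most $D^7$ nodes with probability at least $7/8$.*

## 5 Conclusion & Future Work

The quadratic runtime of gathering inside local convex hulls has different causes in different dimensions. In space, the hull rule alone forces it. In the plane, the rule forces only $\Theta(\Delta^{3/2})$ rounds, and robots that can break symmetry and detect cycles reach this bound.

Our protocol has very large constants and uses large messages, in particular to certify that an edge lies on a cycle. We do not know whether constant memory and constant-size messages suffice. We also do not know whether identifiers can replace randomness at the same runtime, or whether the planar case of Corollary 5 has a distributed counterpart.

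## A Proofs of Section 3 "The Optimal Runtime of Hull Executions"

### A.1 Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3.** Expand each $f(p_j)$ around $x$. The linear terms cancel in the weighted sum, so the error is at most $\frac M2\sum_jw_j|p_j-x|^2$. The mean $x$ minimizes $y\mapsto\sum_jw_j|p_j-y|^2$. At the center of the ball, this sum is at most $1$. ∎

**Proof of Theorem 2.** Use polar coordinates $(r,2\pi\varphi)$ in the plane and cylindrical coordinates $(r,2\pi\varphi,z)$ in space. Choose numbers $R,s$ and a function $h$ as follows.

| | $R$ | $s$ | $h$ | curve, for $0\le\varphi\le k$ |
|---|---|---|---|---|
| plane | $k^2$ | $k$ | $r-R$ | $r=R+s\varphi$ |
| space | $k$ | $4$ | $z$ | $r=R,\ z=s\varphi$ |

Place robots along the curve as densely as required, including at both ends. The diameter bounds are immediate.

Let $\varphi_i(0)\in[0,k]$ be the parameter of robot $i$. Define $\varphi_i(t)$ by continuing the angle along the robot's straight moves; the induction below shows that these avoid $r=0$. Put $F_i(t)=h(p_i(t))/s-\varphi_i(t)$. We claim that for all $i$ and all $t\le kR/6$,
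$$r(p_i(t))\ge R-\frac tR\qquad\text{and}\qquad|F_i(t)|\le\frac{3t}{2kR}.\tag{1}$$
This holds for $t=0$. Assume it at time $t\le kR/6$. Then all robots satisfy $r\ge5R/6\ge R/2+1$ and $|F_i(t)|\le1/4$.

Fix $i$. On the unit ball around $p_i(t)$ we have $r\ge R/2$. The ball carries a smooth branch $\psi$ of $\varphi$ with $\psi(p_i(t))=\varphi_i(t)$, and on it
$$\|\nabla^2r\|=\frac1r\le\frac2R,\qquad|\nabla\psi|=\frac1{2\pi r}\le\frac1R,\qquad\|\nabla^2\psi\|=\frac1{2\pi r^2}\le\frac1{R^2}.$$
In both cases, the function $f=h/s-\psi$ therefore satisfies $|\nabla f|\le3/8$ and $\|\nabla^2f\|\le3/(kR)$.

For $j\in N_i(t)$, the difference $f(p_j(t))-F_j(t)=\varphi_j(t)-\psi(p_j(t))$ is an integer. Its absolute value is at most $3/8+|F_i(t)|+|F_j(t)|<1$. Hence
$$f(p_j(t))=F_j(t)\quad\text{and}\quad|\varphi_j(t)-\varphi_i(t)|\le1/R\qquad\text{for all }j\in N_i(t).\tag{2}$$
The point $p_i(t+1)$ is a convex combination of these $p_j(t)$, and $F_i(t+1)=f(p_i(t+1))$. Lemma 3, applied to $r$ and to $f$, gives (1) at time $t+1$.

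Each $\varphi_i$ changes by at most $1/R$ per round. Up to time $kR/6$, the values of the two end robots thus differ by at least $k-k/3$. By (2), they do not see each other. ∎

### A.2 Proof of Theorem 1

Let $d=1$. Moves have length at most $1$, which gives the lower bound. A shortest path in the visibility graph is monotone and advances by more than $1$ in every two hops. So a breadth-first search tree has depth at most $2\Delta+1$, and it can be collapsed at one level per round.

For $d=2$, combine Theorem 2(1) with Theorem 6. Some run of the protocol is no longer than the expected runtime.

Let $d\ge3$. The lower bound follows from Theorem 2(2), because a hull execution stays in the affine span of its initial configuration.

For the upper bound we use [5, Theorem 10]: every $\lambda$-contracting gathering protocol in $\mathbb R^d$ gathers within $256\pi\Delta^2/\lambda^3+1$ rounds. Such a protocol is defined by four properties:

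- It preserves connectivity.
- Its moves do not depend on the local coordinate systems.
- Robots with the same neighborhood of diameter at most $1/2$ choose the same target.
- Each target is the midpoint of a segment in the local convex hull whose length is $\lambda$ times the diameter of that hull.

The $d$-dimensional GtC protocol has the first three properties. It moves each robot at least halfway to the center $c$ of the smallest ball enclosing its neighbors [5]. We need the fourth property only for fixed $d$, and we check it directly.

The center $c$ is a convex combination of at most $d+1$ neighbors on the boundary of the ball. One of them, $p$, has weight $w\ge1/(d+1)$. Both points $c\pm w(p-c)$ lie in the local hull, and their distance is at least $w$ times its diameter. Shrinking this segment towards the robot shows that $\lambda=1/(2d+2)$ works. ∎

### A.3 Proofs of Proposition 4 and Corollary 5

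**Proof of Proposition 4.** Place the robots around a circle of radius $R\ge8$ about the origin, with consecutive distances at most $1$. Lemma 3, applied to $r$ as above, shows that all robots satisfy $r\ge R-t/R\ge2R/3$ for $t\le R^2/3$.

Interpolate the moves linearly. The closed polygon of the robots keeps edges of length at most $1$, so it never meets the origin during this time. Its winding number remains $1$, and hence it is not a single point. ∎

**Proof of Corollary 5.** For the lower bounds, scale the configurations of Theorem 2 by $1+\tau$ and choose them connected at range $1$. For $d=1$, use the bound on the length of a move.

For the upper bound, take an optimal gathering execution for viewing range $1$. Write it as $p(t+1)=W_tp(t)$, where $W_t$ is a stochastic matrix supported on pairs at distance at most $1$. For $0<\delta\le1$, define
$$y(0)=p(0),\qquad y(t+1)=\big((1-\delta)W_t+\delta I\big)y(t).$$
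For small $\delta$, every $y_i(t)$ is within $\min\{\tau/2,1/4\}$ of $p_i(t)$. Then $y$ is a hull execution for viewing range $1+\tau$, and its final diameter is at most $1/2$.

For $i\ne j$, the vector $y_i(t)-y_j(t)$ is a polynomial in $\delta$ that does not vanish at $\delta=1$. So only finitely many values of $\delta$ cause a collision. ∎

## B Proofs of Section 4 "A Subquadratic Protocol in the Plane"

### B.1 Proof of Lemma 7

Every move is a merge into a visible node that stays put in that step, or an average of a node and its two chain neighbors. So the hull rule holds.

In Thin, every node sees a marked node. If two nodes are adjacent, then marked nodes seen by them are within three hops of each other. Hence the retained nodes form a connected graph.

In Step 1 of Reduce, an edge that is the largest on a cycle does not belong to the minimum spanning tree. That tree therefore survives. The same argument applies to Step 5 if the gates are ranked above all other edges. Pruning preserves connectivity.

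After Step 1 the girth exceeds $g$. So the nodes within $4L$ hops of an inner node form a path with $8L+1$ nodes. Distinct centers are more than $4L$ hops apart, and thus the blocks are vertex-disjoint paths.

In Tighten, adjacent nodes never merge at the same time, and looseness ensures that each new edge has length at most $1$. Put $e_i=x_{i+1}-x_i$. Whichever nodes are free, smoothing turns $e_i$ into one of
$$e_i,\qquad\frac{e_{i-1}+3e_i}4,\qquad\frac{3e_i+e_{i+1}}4,\qquad\frac{e_{i-1}+2e_i+e_{i+1}}4.$$
Each has length at most $1$, so halting does no harm. Halted nodes and resting chains do not move in Step 4, so links are visibility edges.

Thin and each iteration of Tighten need information from a constant number of hops. In particular, $a_v$ depends only on the nodes within distance $1/2$ of $v$. The remaining steps of Reduce consist of $O(g)$ prunings and of flooding over $O(g)$ hops.

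In Finish, a node checks whether the lists it has received describe a graph on at most $Q$ nodes that is closed under adjacency. By connectivity, this happens exactly if there are at most $Q$ nodes in total. In that case all nodes know the whole graph. ∎

### B.2 Analysis of Tighten

**Proof of Lemma 8.** Ignore the finitely many $u\in U$ with more than one maximizer. For every other $u$, let $v=v(u)$ be the maximizer. Fix one admissible segment for each such $v$, and let $e$ be its unit direction, signed so that $\langle e,u\rangle\ge0$. Let $w$ be a unit vector perpendicular to $u$ with $\langle e,w\rangle\ge0$. Then $\langle e,u\rangle+\langle e,w\rangle\ge1$.

For $0<\sigma\le1/4$, put $y(u,\sigma)=v+u+\sigma w$. This point is within distance $2$ of $v$. We have $v+\sigma e\in K$ and
$$|y-(v+\sigma e)|^2=1+2\sigma^2-2\sigma\big(\langle e,u\rangle+\sigma\langle e,w\rangle\big)\le1.$$
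So $y\in K+B$. The supporting line of $K'+B$ with outer normal $u$ touches $K'+B$ only at $v+u$. The point $y$ is a different point of this line, so $y\notin K'+B$.

On a subset of $U$ of measure at least $|U|/2$, the vector $w$ arises from $u$ by the same quarter turn. A point outside a planar convex body lies on exactly one tangent ray of each orientation. Hence $(u,\sigma)\mapsto y$ is injective over this subset. Since $v(u)$ is piecewise constant, the Jacobian has absolute value $\sigma$. The image has area at least
$$\frac{|U|}2\int_0^{1/4}\sigma\,d\sigma=\frac{|U|}{64}.\qquad∎$$

**Proof of Lemma 9.** Let $b$ be the last node. Just before the coin toss of an iteration, let $a$ be the anchor and $a^+$ its second successor. If $a^+$ exists, call the iteration *good* when $|a^+-b|\le|a-b|-1/2$, and *bad* otherwise. Call an iteration $t\ge2$ *calm* if no merge occurs in iterations $t-1$ and $t$.

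*Calm bad iterations sweep area.* Let $K_t$ and $K'_t$ be the convex hulls of the nodes from the anchor to $b$ just before and just after the smoothing in iteration $t$. Then
$$K_1\supseteq K'_1\supseteq K_2\supseteq K'_2\supseteq\cdots.$$
Hence the sets $(K_t+B)\setminus(K'_t+B)$ are pairwise disjoint.

Let $t$ be calm and bad. No node was loose in iteration $t-1$. Its smoothing moved every free node to the midpoint of the segment from $(x_{i-1}+x_i)/2$ to $(x_i+x_{i+1})/2$. This segment lies in $K_{t-1}$ and is longer than $1/2$. Nothing changes between that smoothing and the toss in iteration $t$.

No node is loose in iteration $t$ either, so $\ell=|a-a^+|>1$. Put $\rho=|a^+-b|$. We have $\rho>0$, since otherwise $t$ would be good. Let $\gamma$ be the angle at $a^+$ between the directions to $a$ and $b$. If $\gamma\ge2\pi/3$, then
$$|a-b|^2\ge\rho^2+\rho\ell+\ell^2\ge(\rho+\ell/2)^2,$$
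and again $t$ would be good. So $\gamma<2\pi/3$.

The unit vectors $u$ with $\langle u,a^+\rangle>\max\{\langle u,a\rangle,\langle u,b\rangle\}$ form an arc of length $\pi-\gamma>1$. For these $u$, every maximizer among the nodes from $a$ to $b$ is free. By Lemma 8, the set $(K_{t-1}+B)\setminus(K'_{t-1}+B)$ contains area at least $1/64$ within distance $2$ of the trace.

*There are many such iterations.* Consider two events.

- At least $10D$ tosses show heads. The number of heads has mean $20D$ and variance at most $20D$. By Chebyshev's inequality, this event fails with probability at most $1/5$.
- Among the first $\lfloor T/100\rfloor$ bad iterations, or all of them if there are fewer, at most $D$ show heads. Badness is determined before the toss, so the expected number of these heads is at most $D/5$. By Markov's inequality, this event fails with probability at most $1/5$.

Both events hold with probability more than $1/2$. Assume that they hold and that fewer than $L/2$ nodes merge. Then the chain always has more than $20D$ edges, so each of the first $10D$ heads advances the anchor.

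Let $\beta$ of these heads occur in bad iterations. The distance from the anchor to $b$ is initially at most $D$. It drops by at least $1/2$ at a good head and grows by at most $2$ at a bad one. Hence $(10D-\beta)/2\le D+2\beta$, which gives $\beta\ge8D/5>D$. By the second event, there are more than $T/100$ bad iterations.

At most $L\le T/200$ iterations are not calm. So at least $T/200$ iterations are calm and bad, and the $2$-neighborhood of the trace has area at least $T/12800$. The $2$-neighborhood of a cell has area less than $18$. The trace therefore meets at least $T/10^6$ cells. ∎

### B.3 Proof of Lemma 10

Call two compact sets *far* if their distance exceeds $1/4$. Triangles are closed and filled, and they may be degenerate. We use the following fact.

$(*)$ *If both ends of a segment $S$ are far from a triangle $U$, and two sides of $U$ are far from $S$, then $S$ is far from $U$.*

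A degenerate triangle is the union of any two of its sides, so assume that $U$ is not degenerate. If $S$ met $U$, it would contain the whole intersection of its line with $U$, because its ends lie outside $U$. A line that meets a triangle meets at least two of its closed sides, which is a contradiction. So $S$ and $U$ are disjoint. In the plane, their distance is then attained at an end of $S$ or at a vertex of $U$. Every vertex of $U$ lies on one of the two given sides. This proves $(*)$.

*A run is a sequence of corner cuts.* View a chain as a polygonal curve. A *corner cut* replaces a part of the curve consisting of two segments $xv$ and $vy$ by the segment $xy$. It *sweeps* the triangle $xvy$, whose *old sides* are $xv$ and $vy$.

A merge is a corner cut. Its triangle has vertices in the trace and sides of length at most $1$. Every point of it has a barycentric coordinate of at least $1/3$, and so lies within $2/3$ of a vertex.

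For a smoothing step, let $z_i=(x_i+x_{i+1})/2$, and let $x'_i$ be the new position of $x_i$. For a free node, $x'_i$ is the midpoint of $z_{i-1}z_i$. First cut every free corner $x_i$ along $z_{i-1}z_i$. The swept triangle lies within $1/2$ of $x_i$. Then cut every corner $z_i$ beyond the anchor along $x'_ix'_{i+1}$. This produces the new chain. Both old sides of such a triangle have length at most $1/2$. The median from $z_i$ splits it into a part within $1/2$ of $x'_i$ and a part within $1/2$ of $x'_{i+1}$.

Thus every swept point lies within $2/3$ of the trace. By assumption, every swept triangle is far from all initial nodes of the other chain.

*Induction over the cuts.* Let $X_0$ and $Y_0$ be the two initial curves. Let $U_1,U_2,\dots$ and $V_1,V_2,\dots$ be their swept triangles, in order. Put
$$X_i=X_0\cup U_1\cup\dots\cup U_i,\qquad Y_j=Y_0\cup V_1\cup\dots\cup V_j.$$
The old sides of $U_i$ lie in $X_{i-1}$, and those of $V_j$ lie in $Y_{j-1}$. We show by induction on $i+j$ that $X_i$ is far from $Y_j$.

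Let $i=j=0$. Every point of an edge is within $1/2$ of one of its nodes. So an edge of $X_0$ cannot meet an edge of $Y_0$. The distance of two disjoint edges is attained at a node of one of them, and hence exceeds $1/2$.

Let $i>0$ and $j=0$. Apply $(*)$ to $U_i$ and each edge of $Y_0$. The ends of the edge are far from $U_i$ as shown above, and the old sides are far from the edge by induction. The case $i=0<j$ is symmetric.

Let $i,j>0$. By induction, only the pair $U_i,V_j$ remains to be checked. The vertices of $V_j$ lie in $Y_{j-1}$, so they are far from $U_i$. The old sides of $U_i$ lie in $X_{i-1}$, so they are far from $V_j$. By $(*)$, the boundary of $V_j$ is far from $U_i$. Since $U_i$ is connected and not contained in $V_j$, it is far from all of $V_j$.

The traces are contained in the final sets $X_i$ and $Y_j$. ∎

### B.4 Analysis of Reduce

**Proof of Lemma 11.** Put $\eta=\varepsilon/L$. Pick a vertex, and let $S_r$ be the set of vertices within $r$ hops of it. There is an integer $0\le r<g/2$ with $|S_{r+1}|\le(1+\eta)|S_r|$. Otherwise we would have
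$$|S_{g/2}|>(1+\eta)^{g/2}\ge2^{\eta g/2}=D^{12.5}.$$
The graph has no cycle of length at most $2r+2\le g$. So the edges with an end in $S_r$ form a tree on $S_{r+1}$, and there are fewer than $(1+\eta)|S_r|$ of them. Delete $S_r$, repeat in the remaining graph, and add up. ∎

**Proof of Lemma 12.** If Step 2 leaves only one node or fewer than $\nu/2$ nodes, the claim holds. Assume otherwise.

*There are many chains.* Consider $H$ after Step 2. A remaining leaf was not yet a leaf before the last pruning, so it absorbed a neighbor in that pruning. That neighbor absorbed a node in the pruning before, and so on. Thus at least $g$ nodes have merged into each remaining leaf, and there are at most $\nu/g\le\varepsilon\nu/L$ leaves.

By Lemma 11, $\sum_v(\deg v-2)\le2\varepsilon\nu/L$. Hence $\sum_{\deg v\ge3}(\deg v-2)\le3\varepsilon\nu/L$, and
$$\sum_{\deg v\ne2}\deg v\le10\varepsilon\nu/L.$$
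A node that is not inner is reached from a node of degree other than two by at most $4L$ hops through nodes of degree two. Such a walk is determined by its start, its first edge and its length. So at most $(4L+1)\cdot10\varepsilon\nu/L\le\nu/4$ nodes are not inner, and at least $\nu/4$ are inner.

An inner node becomes a center with probability $1/(8L+1)$. The number $M$ of chains therefore satisfies
$$\mathbb E[M]\ge\frac{\nu}{36L}.\tag{3}$$

*Many chains shrink or create a link.* Condition on the oriented chains. Draw the $T$ pinning coins of every chain in advance, independently of which chains are active. These coins define the chain's *solo run*, the run of Tighten$(T)$ without halting.

Call a chain *useful* if its solo run has at least $L/2$ merges, or if its solo trace comes within distance $1$ of an initial node of another chain. In the latter case, fix one such chain as its *witness*.

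By Lemma 10, the solo traces of chains that are not useful meet disjoint sets of cells. All traces lie in the convex hull of the initial swarm, which meets at most $64D^2$ cells. So at most $64\cdot10^6D^2/T$ chains that are not useful have a solo trace meeting $T/10^6$ or more cells. By Lemma 9, the expected number of useful chains is at least $M/2-O(D^2/T)$.

Now reveal which chains are active. With probability at least $1/4$, a given useful chain is active and its witness, if it has one, is resting. An active chain follows its solo run until one of its nodes halts. So in this event the chain creates a link or performs at least $L/2$ merges. Let $Z$ count the chains that do at least one of the two. By (3),
$$\mathbb E[Z]\ge\frac{\nu}{288L}-O(D^2/T).\tag{4}$$

*Links lead to merges.* Let $H^+$ be the graph after Step 4, with $\nu^+\le\nu$ nodes and $y$ links. It is connected even without the links, so it has at least $\nu^+-1+y$ edges.

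Deleting all gates from $H^+$ separates the interiors of the blocks from the rest of the graph. The rest has not changed since Step 2 and has girth greater than $g$. Each interior is a path. Each active interior has at most one link, and this link leads to a resting interior. So the interiors and the links form a forest.

It follows that every cycle of length at most $g$ in $H^+$ contains a gate. After the deletions in Step 5, the girth therefore exceeds $g$. By Lemma 11, at least $y-1-\varepsilon\nu/L$ gates are deleted.

Between a gate and its chain lie $3L/2-1$ nodes of degree two. They carry no links and took no part in Step 4. If the gate is deleted, they form a pendant path, and these paths are disjoint for different gates. The $L$ prunings remove at least $L$ nodes from each of them. The single-edge exception in pruning cannot interfere, since the interior of a block is a path with at least $3L$ nodes.

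Counting the merges of Steps 4 and 5 gives
$$\nu-\nu'\ge\frac L2Z-L-\varepsilon\nu.$$
We have $L=O(D^3/T)$ because $T\le D^2$. Together with (4), this yields
$$\mathbb E[\nu-\nu']\ge\Big(\frac1{576}-\varepsilon\Big)\nu-O(D^3/T)\ge10^{-3}\nu-O(D^3/T).\qquad∎$$

### B.5 Proofs of Lemma 13 and Theorem 6

**Proof of Lemma 13.** The regions that define the areas $a_v$ are disjoint and lie in a square of side $D+1/2$. So $\sum_va_v\le4D^2$. By Markov's inequality, at most $64D^3$ nodes are marked at random, except with probability $1/16$.

Take a cell that contains a node $v$. The disk of radius $1/4$ around $v$ is covered by the regions of the nodes within distance $1/2$ of $v$. Their areas sum to at least $\pi/16$. The probability that none of them is marked at random is therefore at most $e^{-\pi D/16}$. Each of them sees the whole cell.

By a union bound and the choice of $D_0$, no further node marks itself, except with probability $1/16$. With $m\le64D^3$ marked nodes, at most $m+2\binom m2=m^2\le D^7$ nodes are retained. ∎

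**Proof of Theorem 6.** Lemma 7 gives the hull rule, connectivity and simultaneous termination. It also shows that the stage with guess $D$ takes
$$O\Big(Q+Jg+\sum_{j\ge0}\kappa^jD^{3/2}\Big)=O(D^{3/2}+D\log^2D)=O(D^{3/2})$$
rounds.

Consider a stage with $D\ge\Delta$, conditioned on any history. By Lemma 13, Thin leaves at most $D^7$ nodes with probability at least $7/8$. Assume that it does. The number of nodes never grows, and $g\le T_j\le D^2$, so Lemma 12 applies to every call of Reduce.

Put $\theta=1-10^{-3}<\kappa$. Then $\theta^JD^7\le1$. The expected number of nodes after the last call is at most
$$\theta^JD^7+\sum_{j=0}^{J-1}\theta^j\,\frac{CD^3}{T_j}\;\le\;1+CD^{3/2}\sum_{j\ge0}(\theta/\kappa)^j\;\le\;C_1D^{3/2}$$
for an absolute constant $C_1$. By Markov's inequality, at most $Q$ nodes remain with probability at least $7/8$. So the stage gathers the swarm with probability at least $3/4$.

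Let $D^*\le\max\{D_0,2\Delta\}$ be the first guess that is at least $\Delta$. The earlier stages take $O((D^*)^{3/2})$ rounds in total. The stage with guess $2^iD^*$ is reached with probability at most $4^{-i}$. The expected runtime is therefore
$$O\Big((D^*)^{3/2}\sum_{i\ge0}\big(2^{3/2}/4\big)^i\Big)=O(\Delta^{3/2}).\qquad∎$$
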